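\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The finite-size lifetime of a linearly stable asynchronous state
in a phase model of spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The asynchronous state of a deterministic heterogeneous network is at best
marginally stable in mean field theory, so its fate is decided by finite-size
effects. These have been conjectured to stabilize it. We prove that they can
destroy it, and we find how long this takes. We consider the weak coupling phase
model of $N$ leaky integrate-and-fire neurons with instantaneous excitatory
synapses of strength $K$. The frequencies are drawn independently from a
compactly supported Lipschitz density $g$, and the initial phases are independent
and uniform. If $1<K\max g<2$, the asynchronous state is linearly stable. With
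probability tending to one, the network stays asynchronous until time
$N/\log^{13}N$, yet by time $N\log^{13}N$ a positive fraction of the neurons has
synchronized permanently. The lifetime is therefore $N^{1+o(1)}$. For the
unreduced spiking network, with small fixed coupling and currents placed at
quantiles, we prove that a linearly stable asynchronous state is lost within a
time of order $N$.
\end{abstract}

\maketitle

\section*{Introduction}

A large network of neurons with different firing rates is usually studied by
letting the number of neurons $N$ go to infinity and testing the asynchronous
state for linear stability. Without noise the test can return at most marginal
stability, because the linearized equation has continuous spectrum on the
imaginary axis~\cite{SM}. In the Kuramoto model, smooth perturbations then fade
by phase mixing~\cite{Dietert,FGG}. A finite network, however, is not a smooth
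perturbation, and its long time behavior depends on the terms that the limit
discards. Buice and Chow~\cite{BC}, building on~\cite{HBC,BC07,BC13}, derived
activity equations that keep these terms to order $1/N$. For their example of
nonleaky neurons they conjectured, by analogy with the Kuramoto model, that
finite size stabilizes asynchrony.

There is numerical evidence that finite size can do the opposite. Komarov and
Pikovsky~\cite{KP} found that a linearly stable asynchronous state of oscillators
with biharmonic coupling collapses after a time that grows like a power of $N$,
with a fitted exponent near $0.72$. This is far shorter than the exponential time
usually needed to leave a stable state. We know of no proof of such a law for a
deterministic oscillator network. Standard mean field estimates expire at times
of order $\log N$, and the refinements of~\cite{CR,DS} for Hamiltonian systems
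reach small powers of $N$. A proof must go well past these times. It must then
show that collapse really occurs, although no randomness enters after the initial
instant.

Here we carry this out for the phase model of leaky integrate-and-fire neurons
with instantaneous excitation, with independently drawn frequencies and phases.
In an explicit part of the linearly stable region, the lifetime is $N$ up to
logarithmic factors. Stabilization by finite size is thus not a general property
of spiking networks. The lower bound comes from analyticity in a complex
frequency. The upper bound comes from showing that the flow expands phase space
volume at a rate independent of $N$ until a macroscopic cluster appears.

Cluster formation under excitatory pulses is classical for identical or nearly
identical oscillators~\cite{MS,Bottani,SU}, and its kinetics were studied
in~\cite{OKS}. For identical neurons, the limits of large $N$ and narrow pulses
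are known not to commute~\cite{ZLPT}. Some mean field models with singular
coupling were solved in~\cite{BPRS}. Three of our tools have precedents in other
fields. Analytic solutions of a transport equation with a spectral parameter are
used in inverse scattering for vector fields~\cite{GSW}. Comparing the area and
length of a shrinking curve is standard in curve shortening~\cite{GH}. That an
invertible flow on a compact space cannot keep expanding volume underlies the
positivity of entropy production~\cite{Ruelle}.

\section*{Approach}

Consider the globally coupled network
\begin{equation}
\dot V_j=I_j-V_j+\frac JN\sum_{k,l}\delta(t-t_k^l),\qquad 0<J<1,
\label{lif}
\end{equation}
where $t_k^l$ is the $l$th spike time of neuron $k$. A neuron fires when
$V_j\ge1$, and $V_j$ is then lowered by $1$. Its pulse may make other neurons
fire at the same instant. Let $I_j=I_0+J\omega_j/K$ with $I_0>1$ and $K>0$. At
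$J=0$ the period is $a=\log[I_0/(I_0-1)]$, and the phase response at phase
$\theta\in[0,1)$ is proportional to $e^{a\theta}$. The usual averaging for small
$J$~\cite{Kuramoto,PR} gives, in a rotating frame and a slow time,
\begin{equation}
\dot\theta_j=\omega_j+v(\theta_j,t),\qquad
v(\theta,t)=\epsilon\sum_{k=1}^N\frac{e^{a\{\theta-\theta_k\}}}{e^a-1},
\qquad \epsilon=\frac KN,
\label{phase}
\end{equation}
where $\{s\}=s-\lfloor s\rfloor$. We take this phase model, completed by the
following rule for coinciding phases, as our starting point. No proof below
relies on the averaging.

Neurons that fire together form a {\em cluster} $c$, led by its fastest member.
Define its mass and its {\em band} $[\alpha_c,\beta_c]$ by
\[
\mu_c=\epsilon|c|,\qquad \beta_c=\max_{j\in c}\omega_j,\qquad
\alpha_c=\beta_c-\mu_c .
\]
The field $v$ obeys $\partial_\theta v=av$ between clusters and drops by $\mu_c$
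at $\theta_c$. A cluster moves with its leader,
\begin{equation}
\dot\theta_c=\beta_c+v(\theta_c^+,t)=\alpha_c+v(\theta_c^-,t).
\label{cluster}
\end{equation}
Initially every cluster is a single neuron. The relative velocity
$\dot\theta_c-\dot\theta_d$ is $\beta_c-\alpha_d$ when $c$ is just behind $d$,
and $\alpha_c-\beta_d$ when it is just ahead. Thus two clusters with disjoint
bands pass through each other. Two clusters with overlapping bands cannot
separate once they meet, and they merge permanently. Every cluster satisfies
\begin{equation}
\epsilon\,\#\{j\in c:\omega_j>u\}\ge\beta_c-u
\qquad\text{for }\alpha_c\le u\le\beta_c .
\label{bound}
\end{equation}
Indeed, suppose that $c$ and $d$ satisfy (\ref{bound}) and
$\alpha_c\le\beta_d\le\beta_c$. For their union, the members of $c$ suffice when
$u\ge\alpha_c$. When $u<\alpha_c$ the left side is at least
$\mu_c+\min(\mu_d,\beta_d-u)$, which also suffices. In particular, the
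frequencies of a cluster lie in its band. In the network (\ref{lif}), condition
(\ref{bound}) says that the pulses of the faster members carry each slower member
over threshold.

In mean field theory the neuron density obeys
$\partial_t\rho+\partial_\theta[(\omega+v)\rho]=0$. If the frequencies have
density $g$, the asynchronous state is $\rho=g(\omega)$, $v=K/a$. A perturbation
proportional to $e^{2\pi il(\theta-(z+K/a)t)}$ satisfies $(z-\omega)\rho_l=v_lg$
and $(a-2\pi il)v_l=K\int\rho_l\,d\omega$. We therefore call the state
{\em linearly stable} if
\begin{equation}
KG(z)\ne a-2\pi il\quad\text{for }\im z\ge0,\ l=1,2,\dots,\qquad
G(z)=\int\frac{g(\omega)\,d\omega}{z-\omega}.
\label{stable}
\end{equation}
Since $|\im G|\le\pi\max g$, this holds whenever $K\max g<2$. We measure
synchrony in the finite network by
\[
{\cal S}(t)=\sup_A\Big|\frac1N\#\{j:\theta_j(t)\in A\}-|A|\Big|,
\]
where $A$ ranges over the arcs of the circle $\mathbb R/\mathbb Z$.

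\medskip\noindent{\bf Theorem.} {\em Let $a,K>0$, and let $g$ be a Lipschitz
probability density with compact support. In the phase model
(\ref{phase})--(\ref{cluster}), draw the frequencies from $g$ and the initial
phases uniformly, all independently. There are constants $C,s_0>0$ such that the
following hold with probability tending to one as $N\to\infty$.

(i) If (\ref{stable}) holds, then ${\cal S}(t)\le C/\log N$ for all
$t\le N/\log^{13}N$.

(ii) If $K\max g>1$, then for all $t\ge N\log^{13}N$ some cluster has at least
$s_0N$ neurons, so that ${\cal S}(t)\ge s_0$.

In particular, if $1<K\max g<2$, the asynchronous state is linearly stable and
its lifetime is $N^{1+o(1)}$.}

\subsection*{Formalism}

Throughout, $N$ is large, $\ell=\log N$, $\eta=\ell^7/N$ and $z=x+iy$. The
constants $C,c_0,c_1,\dots$ are positive and depend only on $a$, $K$ and $g$.
With probability tending to one, the frequencies have three properties:
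\begin{enumerate}
\item[(F1)] Every interval of length $h\ge\ell/N$ contains at most $CNh$ of them.
\item[(F2)] For $j\ne k$, the distance from $\omega_j-\omega_k$ to
$\epsilon\mathbb Z$ is at least $N^{-4}$.
\item[(F3)] $|N^{-1}\sum_j(z-\omega_j)^{-1}-G(z)|\le C\ell^{-3}$ for $y\ge\eta$.
\end{enumerate}
The first is a Chernoff bound. The second fails for a given pair with probability
$O(N^{-3})$. For the third, the summands on the line $y=\eta$ are bounded by
$1/\eta$ and have variance at most $C/\eta$. We apply Bernstein's inequality on a
polynomially fine grid in $|x|\le N$, and then the maximum principle. From now on
we fix frequencies satisfying (F1)--(F3).

Between mergers, a state with $n$ clusters moves on an $n$-torus. The flow is
smooth and invertible away from the walls $\theta_c=\theta_d$, and by (F2) it
meets them transversally. A pair can pass in only one direction, and speeds are
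bounded, so collisions do not accumulate. By transversality, the states that
reach a null subset of a wall form a null set. Induction on $n$ shows that, for
almost all initial phases, collisions involve one pair at a time. We discard the
other initial phases.

Both parts of the proof use one identity. For complex constants $z$ and
$\zeta_c$, and phases lifted to $\mathbb R$, let
\begin{equation}
p(\theta,t)=\exp\Big(-a(\theta-zt)+\sum_c\zeta_c
\lfloor\theta-\theta_c(t)\rfloor\Big).
\label{p}
\end{equation}
Between mergers, in the sense of distributions,
\begin{equation}
\partial_tp+\partial_\theta[(z+v)p]=
\sum_c\big[(z-\beta_c)e^{\zeta_c}-(z-\alpha_c)\big]\,p(\theta^-,t)
\sum_{l\in\mathbb Z}\delta(\theta-\theta_c-l).
\label{cons}
\end{equation}
Away from the clusters the left side is $[az+av-a(z+v)]p=0$. At a cluster it is a
point mass equal to the jump of $(z+v-\dot\theta_c)p$, which (\ref{cluster})
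evaluates. Note that $|p|$ also has the form (\ref{p}), with $x$ and $\re\zeta_c$
in place of $z$ and $\zeta_c$.

\subsection*{Persistence of Asynchrony}

We prove part (i). Neurons with nearly equal frequencies are moved by nearly the
same circle map. We express the derivative of this map through an analytic
function of the frequency. That function is almost real on a line, which forces
it to be almost constant.

{\em Step 1: Setup.} For $y\ge\eta$ define
\[
\Lambda(z)=-a+\sum_j\frac{\epsilon}{z-\omega_j},\qquad
E(\theta,t;z)=\epsilon\sum_j\frac{\{\theta-\theta_j\}-\frac12}{z-\omega_j},
\]
and let
$P=\exp[-a(\theta-zt)+\epsilon\sum_j\lfloor\theta-\theta_j\rfloor/(z-\omega_j)]$.
Then
\begin{equation}
P(\theta')/P(\theta)=\exp[\Lambda(\theta'-\theta)-E(\theta')+E(\theta)].
\label{ratio}
\end{equation}
The function $G$ is continuous on the closed upper half plane and vanishes at
infinity. By (\ref{stable}) and (F3), both $\Lambda$ and $\Lambda/(e^\Lambda-1)$
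are therefore analytic and bounded by $C$ for $y\ge\eta$.

On the line $y=\eta$, write $\Lambda=\xi-i\kappa$. Then $\kappa=\sum_jm_j$ with
weights $m_j=\epsilon\eta/|z-\omega_j|^2$. The increment of $\im E$ over an arc
is the weight of the neurons in it minus $\kappa$ times its length. Set
\[
D(t)=\sup_{\theta,x}|\im E(\theta,t;x+i\eta)|.
\]
This is continuous in $t$, because the weights are positive, the speeds are
bounded, and $\{s+h\}\le\{s\}+h$ for $h\ge0$.

On the same line,
$\sum_j\epsilon^2/|z-\omega_j|^2=\epsilon\kappa/\eta\le C\ell^{-7}$. Hoeffding's
inequality gives, with probability tending to one,
\begin{equation}
\sup_{\theta,x}|E(\theta,0;x+i\eta)|\le C\ell^{-3}.
\label{init}
\end{equation}
Here it suffices to test a grid of $x$ and the points $\theta=\theta_k^\pm$,
conditioning on $\theta_k$, since $E$ is piecewise affine in $\theta$. Assume
(\ref{init}), and suppose that $D\le1/\ell$ on $[0,t]$ for some
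$t\le N/\ell^{13}$, so that $\eta t\le\ell^{-6}$. We will show that
$D(t)\le C\ell^{-2}$. By continuity, this bound then holds up to time
$N/\ell^{13}$.

We need a standard estimate. Let $f$ be analytic for $y\ge\eta$, with
$|f|\le C/|z|$ for $|z|\ge C$. If $|f'|\le CN^2$ and $|\im f|\le h\le1$ on the
line $y=\eta$, then
\begin{equation}
|f|\le C(h\ell+N^{-1})\qquad\text{for }y\ge\eta.
\label{conj}
\end{equation}
To see this, write $\re f$ on the line as the Hilbert transform of $\im f$.
Distances below $N^{-4}$ contribute $O(N^{-2})$, and those between $N^{-4}$ and
$N^2$ contribute $O(h\ell)$. The rest contribute $O(N^{-1})$ by the
Cauchy--Schwarz inequality.

It follows that $|E|\le C$ on $[0,t]$. Also, by (\ref{bound}), the jump of
$\im E(\cdot\,;\beta_c+i\eta)$ at $\theta_c$ is at least $\arctan(\mu_c/\eta)$.
It is at most $2D$, so every cluster has $\mu_c\le\eta$.

{\em Step 2: A comoving coordinate.} Fix $z=x+i\eta$ with $\xi\ne0$. This
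excludes finitely many $x$, to which the bounds on $\im R$ and $\im E$ below
extend by continuity. The function $q=|P|$ satisfies (\ref{cons}) with $x$ in
place of $z$ and
\[
\zeta_c=\re\sum_{j\in c}\frac{\epsilon}{z-\omega_j}
=\frac{\mu_c(x-\beta_c)+O(\mu_c^2)}{|z-\beta_c|^2}.
\]
The coefficients on the right side of (\ref{cons}) are
\[
(x-\beta_c)(e^{\zeta_c}-1)-\mu_c
=-\frac{\mu_c\eta^2}{|z-\beta_c|^2}+O\Big(\frac{\mu_c^2}{|z-\beta_c|}\Big)
=O\Big(\frac{\eta\mu_c}{|z-\beta_c|}\Big).
\]
By (F1), their absolute values sum to at most $C\eta\ell$. Denote this right side
by $\sigma$, a measure in $\theta$, and define
\[
W(\theta,t)=\int_\theta^{\theta+1}q\,d\theta',\qquad U=\xi^{-1}\log W .
\]
Both $q$ and $\sigma$ are multiplied by $e^\xi$ under $\theta\to\theta+1$. Hence
\begin{equation}
U(\theta+1)=U(\theta)+1,\qquad
U_\theta=\frac{e^\xi-1}{\xi}\,q\,e^{-\xi U}.
\label{U}
\end{equation}
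By (\ref{ratio}), $C^{-1}\le U_\theta\le C$, and at time zero
$U_\theta=1+O(\ell^{-3})$. Integrating (\ref{cons}) over $(\theta_c,\theta_c+1]$
gives
\[
\frac d{dt}U(\theta_c(t),t)=(\beta_c-x)U_\theta(\theta_c^+)+Y(\theta_c),\qquad
Y(\theta)=\frac{\sigma((\theta,\theta+1])}{\xi W(\theta)} .
\]
The function $Y$ is periodic. The $\theta$ derivatives of
$\sigma((\theta,\theta+1])$ and $W$ are $(e^\xi-1)\sigma$ and $(e^\xi-1)q$, so
the oscillation of $Y$ is at most $C\eta\ell$, however small $\xi$ is. There is
therefore a number $U_0(t)$, independent of $j$, such that
\[
U(\theta_j(t),t)=\theta_j(0)+U_0(t)+O(\ell^{-3})
\qquad\text{whenever }|\omega_j-x|\le\eta\ell^3 .
\]
The other neurons have total weight $O(\ell^{-3})$ by (F1). With (\ref{init}),
this shows that for $\theta\le\theta'\le\theta+1$, with phases taken modulo one,
\begin{equation}
\sum_{j:\ \theta_j(t)\in(\theta,\theta']}m_j
=\kappa\,[U(\theta')-U(\theta)]+O(\ell^{-3}).
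\label{count}
\end{equation}

{\em Step 3: Analyticity.} The left side of (\ref{count}) is minus the argument
of $P(\theta')/P(\theta)$, and (\ref{U}) gives the modulus. Thus
\[
\frac{P(\theta')}{P(\theta)}
=\frac{U_\theta(\theta')}{U_\theta(\theta)}\,
e^{\Lambda[U(\theta')-U(\theta)]}+O(\ell^{-3}).
\]
Integrating over $\theta'$, we find on the line $y=\eta$ that
\[
R(z)\equiv\frac{\Lambda}{e^\Lambda-1}\int_\theta^{\theta+1}
\frac{P(\theta')}{P(\theta)}\,d\theta'
=\frac1{U_\theta(\theta)}+O(\ell^{-3}).
\]
In particular $|\im R|\le C\ell^{-3}$ there. For fixed $\theta$ and $t$,
(\ref{ratio}) shows that $R$ is analytic for $y\ge\eta$, that
$|R'|\le C\eta^{-2}$, and that $R-1=O(1/|z|)$. Hence (\ref{conj}) gives
$R=1+O(\ell^{-2})$, and so $U_\theta=1+O(\ell^{-2})$.

The right side of (\ref{count}) is now $\kappa(\theta'-\theta)+O(\ell^{-2})$.
Since $E$ has mean zero in $\theta$, we get $D(t)\le C\ell^{-2}$, as required.
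Finally, integrate (\ref{count}) over $|x|\le\ell$ and use
$\int m_j\,dx=\epsilon(\pi+O(1/\ell))$. This gives ${\cal S}(t)\le C/\ell$ and
proves (i).

\subsection*{Loss of Asynchrony}

We prove part (ii) in a stronger form: for frequencies satisfying (F1)--(F3), it
fails only on a set of initial phases of measure at most $e^{-N}$. For a given
partition into $n$ clusters and $y\ne0$, put
\[
\lambda_c(z)=\int_{\alpha_c}^{\beta_c}\frac{du}{z-u},\qquad
L=-a+\sum_c\lambda_c,\qquad
M=e^L=e^{-a}\prod_c\frac{z-\alpha_c}{z-\beta_c}.
\]
We take $\zeta_c=\lambda_c(z)$ in (\ref{p}). The right side of (\ref{cons}) then
vanishes, and $p(\theta+1)=Mp(\theta)$. We can write $p=e^{-Q}\hat p$, where
\[
Q=\sum_c\theta_c\lambda_c-azt,\qquad
\hat p=\exp\Big(L\theta-\sum_c\lambda_c\{\theta-\theta_c\}\Big).
\]

{\em Step 1: A shrinking polygon.} Suppose that $M(z)=e^{i\phi}$ with
$0<\phi<1$. The function $\Phi=(M-1)^{-1}\int_\theta^{\theta+1}p$ satisfies
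$\Phi_\theta=p$ and $\Phi_t=-(z+v)p$. As $\theta$ varies it traces a polygon. The
length and signed area per period are
\begin{align}
{\cal L}&=\int_0^1|p|\,d\theta,\nonumber\\
{\cal A}&=\frac12\im\int_0^1\Phi\bar p\,d\theta
=\frac12\Big|\int_0^1p\Big|^2\im\frac1{M-1}
+\frac12\im\iint_{0<\theta'<\theta<1}p(\theta')\bar p(\theta).
\label{area}
\end{align}
Since $\im(e^{i\phi}-1)^{-1}<0$, we have ${\cal A}\le{\cal L}^2/4$. Because
$|M|=1$, there are no boundary terms when we integrate by parts, and
\[
\dot{\cal A}=\im\int_0^1\Phi_t\bar p\,d\theta=-y\int_0^1|p|^2d\theta .
\]
Applying (\ref{cons}) to $|p|$ gives
\[
\dot{\cal L}=\sum_c|z-\alpha_c|\,|p(\theta_c^-)|
\Big(\frac{x-\beta_c}{|z-\beta_c|}-\frac{x-\alpha_c}{|z-\alpha_c|}\Big)\le0 .
\]
For $y>0$, the inequality $\int|p|^2\ge{\cal L}^2$ now yields
\[
\frac d{dt}\Big(\log{\cal L}+\frac{2{\cal A}}{{\cal L}^2}\Big)
=\frac{\dot{\cal L}}{\cal L}\Big(1-\frac{4{\cal A}}{{\cal L}^2}\Big)
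+\frac{2\dot{\cal A}}{{\cal L}^2}\le-2y .
\]
Define
${\cal G}_0(z)=\log\int_0^1|\hat p|+{\bf 1}_{y>0}\,2{\cal A}/{\cal L}^2$, which
depends only on $z$ and the current state. With $y^+=\max(y,0)$, we have shown
for both signs of $y$ that
\begin{equation}
\frac d{dt}\big[\re Q(z)-{\cal G}_0(z)\big]\ge2y^+ .
\label{mono}
\end{equation}

{\em Step 2: Expansion of volume.} Let ${\cal J}$ be the Jacobian determinant of
the flow on the $n$-torus since the last merger. Between collisions, the
divergence of (\ref{cluster}) gives
\[
\frac d{dt}\log{\cal J}=a\sum_c(\dot\theta_c-\beta_c)-\frac{aK}{e^a-1}.
\]
When $c$ overtakes $d$, ${\cal J}$ is multiplied by the ratio of the relative
velocities after and before the collision. This ratio is $e^{-b_{cd}}$, where
\[
b_{cd}=\log\Big|\frac{\beta_c-\alpha_d}{\alpha_c-\beta_d}\Big|=-b_{dc}.
\]
Let ${\cal B}=\sum_{c<d}b_{cd}(\{\theta_c-\theta_d\}-\frac12)$, which does not
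depend on how the clusters are ordered. Then $\log{\cal J}-{\cal B}$ is
continuous between mergers.

The equation $M=e^{i\phi}$ has $n$ roots $z_r=x_r+iy_r$, counted with
multiplicity, and none is real. They are given by
\[
e^{-a}\prod_c(z-\alpha_c)-e^{i\phi}\prod_c(z-\beta_c)
=(e^{-a}-e^{i\phi})\prod_r(z-z_r).
\]
Evaluating this at $\alpha_c$ and $\beta_c$, and comparing the coefficients of
$z^{n-1}$, we obtain
\[
\sum_r\re\lambda_c(z_r)=a-\sum_db_{cd},\qquad
\sum_rz_r=\sum_c\beta_c+\frac K{e^{a+i\phi}-1}.
\]
Consequently
\begin{equation}
\frac d{dt}(\log{\cal J}-{\cal B})=\frac d{dt}\sum_r\re Q(z_r)
-aK\re\Big(\frac1{e^a-1}-\frac1{e^{a+i\phi}-1}\Big).
\label{sumrule}
\end{equation}
The last term is even in $\phi$ and hence is $O(\phi^2)$.

We now use $K\max g>1$. The Poisson integral $-K\im G$ exceeds $\pi$ somewhere
and vanishes at infinity. So it lies in $(\pi,2\pi)$ at some point
$z_*=x_*+iy_*$ with $y_*>0$. Suppose that all clusters have fewer than $s_0N$
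neurons. The frequencies of a cluster lie in its band, so (F3) gives
\[
|L(z_*)+a-KG(z_*)|\le K^2s_0/y_*^2+o(1).
\]
We fix $s_0$ so small that this implies $\im M(z_*)\ge c_1$ and $|M(z_*)|\le C$.
The roots of $M=e^{-i\phi}$ are the $\bar z_r$, so
\[
\prod_r\Big(1+\frac{4y_*y_r}{|z_*-z_r|^2}\Big)
=\Big|\frac{M(z_*)-e^{-i\phi}}{M(z_*)-e^{i\phi}}\Big|^2\ge1+c_2\phi .
\]
Either some $y_r$ exceeds $y_*/2$, or each factor on the left is at most
$1+16y_r^+/y_*$. In both cases $\sum_ry_r^+\ge c_3\phi$. For small $\phi$, this
gain in (\ref{mono}) exceeds the $O(\phi^2)$ loss in (\ref{sumrule}).

Fix a smooth probability density $\psi(\phi)$ supported in $[\phi_0,2\phi_0]$,
where $\phi_0$ is a small constant. Define
\[
\nu=\int\psi(\phi)\sum_r\delta_{z_r(\phi)}\,d\phi,\qquad
{\cal F}={\cal B}+\int{\cal G}_0\,d\nu .
\]
Between mergers, as long as all clusters have fewer than $s_0N$ neurons,
\begin{equation}
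\frac d{dt}(\log{\cal J}-{\cal F})\ge c_0 .
\label{expand}
\end{equation}
The function ${\cal F}$ changes at each merger, and there may be of order $N$
mergers. The next two steps bound its total change. The average over $\phi$ makes
this possible without following individual roots.

{\em Step 3: Bounds valid for every partition.} No point lies in more than
$C\ell$ bands. Indeed, consider the clusters with mass in $[h,2h)$ whose bands
contain $u$. Their frequencies lie within $2h$ of $u$, so by (F1) there are at
most $C(1+\ell/(Nh))$ of them. We sum this over dyadic $h\ge\epsilon$. Since
bands have length at least $\epsilon$, an interval of length $\epsilon$ also
contains at most $C\ell$ band endpoints.

Let $\varrho(z)\ge|y|$ be the distance from $z$ to the nearest endpoint. Then
\begin{equation}
\sum_c|\lambda_c|\le C\ell\log(2+1/\varrho),\qquad
\sum_c|\lambda_c'|\le C\ell/\varrho .
\label{lam}
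\end{equation}
For the $O(\ell)$ bands containing $x$, this follows from
$\lambda_c=\log[(z-\alpha_c)/(z-\beta_c)]$. For the others, we use the defining
integral and $|z-u|\ge\max(\varrho,|x-u|)$.

Fix a smooth function $\chi$, compactly supported in the open upper half plane,
with $\chi(e^{i\phi})=1$ for $\phi\in[\phi_0,2\phi_0]$. Let $\Sigma$ be the set
of $z$ for which $M(z)$ lies in the support of $\chi$. It contains the support of
$\nu$. We claim that
\begin{equation}
|z|\le C,\qquad|y|\ge e^{-C\ell^2}\qquad\text{on }\Sigma .
\label{supp}
\end{equation}
The first bound holds because $M=e^{-a}+O(1/|z|)$. For the second, suppose that
$\varrho<N^{-4}/2$ and that the nearest endpoint belongs to $c$. By (F2) and the
proof of (\ref{lam}), the other clusters contribute $O(\ell^2)$ to $L$. But
$|\re\lambda_c|\ge\log(\epsilon/(2\varrho))$, and $|\re L|\le C$ on $\Sigma$.
Thus $\varrho\ge e^{-C\ell^2}$. Moreover, $\im L$ is bounded away from
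$\pi\mathbb Z$ on $\Sigma$, whereas its boundary values on the real axis lie in
$\pi\mathbb Z$. The second bound in (\ref{lam}) then gives
$|y|\ge\varrho/(C\ell)$, which proves (\ref{supp}).

Put ${\cal G}=\chi(M){\cal G}_0$, where ${\cal A}$ is defined for $|M|\ne1$ by
the last expression in (\ref{area}). This is a smooth function of $z$ supported
in $\Sigma$, and it equals ${\cal G}_0$ on the support of $\nu$. In each half
plane, regard ${\cal G}$ as a function of the vector $(\lambda_c)$, with norm
$\sum_c|\lambda_c|$. We have $|\partial\log\hat p/\partial\lambda_c|\le1$ on
$[0,1]$. Therefore $\log\int|\hat p|$ and ${\cal A}/{\cal L}^2$ have bounded first
and second derivatives on the support of $\chi(M)$. It follows that ${\cal G}$
and its first two derivatives are at most $C(1+\sum_c|\lambda_c|)$. The
$\lambda_c$ are analytic in $z$, so (\ref{lam}) and (\ref{supp}) give
\begin{equation}
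|{\cal G}|\le C\ell^3,\qquad|\nabla^2{\cal G}|\le C\ell^5/\varrho^2,
\label{G}
\end{equation}
where $\nabla^2$ is the Laplacian in $z$. Finally,
$b_{cd}=\re\lambda_d(\beta_c)-\re\lambda_c(\beta_d)$ for $c\neq d$, where the
real parts are defined by continuity. By (F2) and (\ref{lam}),
$\sum_{c,d}|b_{cd}|\le CN\ell^2$. Hence $|{\cal F}|\le CN\ell^3$.

{\em Step 4: The effect of a merger.} Suppose that clusters $1$ and $2$, with
$\beta_1>\beta_2$, merge into cluster $0$. Let $m=\min(\mu_1,\mu_2)$, and mark
quantities after the merger with a tilde. We will show that
\begin{equation}
|\tilde{\cal F}-{\cal F}|\le CmN\ell^{11}.
\label{jump}
\end{equation}
The new band consists of band $1$ together with band $2$ shifted down by
$\beta_2-\alpha_1\le\mu_1$. Therefore $|\tilde L-L|\le\int_Zdu/|z-u|$, where $Z$
is a union of two intervals of length $m\ge\epsilon$. It follows that
\begin{equation}
|\tilde L-L|\le C\ell^2H\quad\text{if }|y|\ge e^{-C\ell^2},\qquad
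H(z)=\int_Z\frac{du}{(|z-u|^2+\epsilon^2)^{1/2}}.
\label{dL}
\end{equation}
By (F1), $\sum_jH(\omega_j)\le CmN\ell$.

We first treat ${\cal B}$. We have $|b_{12}|\le C\ell$, and for every other
cluster $d$,
\[
b_{1d}+b_{2d}-b_{0d}=\re(\tilde L-L)(\beta_d)+\re\lambda_d(\beta_2).
\]
By (F2), adding $iN^{-5}$ to the arguments changes the right side by $O(1/N)$.
Summing over $d$ with (\ref{lam}) and (\ref{dL}) gives
$|\tilde{\cal B}-{\cal B}|\le CmN\ell^3$.

For the rest of ${\cal F}$, let
$\Theta(w)=\int\psi(\phi)\log|w-e^{i\phi}|\,d\phi$. This is a single layer
potential with smooth density, so $\Theta(e^L)$ is a globally Lipschitz function
of $L$. Counting the zeros and poles of $M-e^{i\phi}$ gives
\begin{equation}
\nu=\frac1{2\pi}\nabla^2\Theta(M)+\sum_c\delta_{\beta_c}.
\label{nu}
\end{equation}
Since ${\cal G}$ vanishes near the real axis,
\begin{equation}
\int\tilde{\cal G}\,d\tilde\nu-\int{\cal G}\,d\nu
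=\int(\tilde{\cal G}-{\cal G})\,d\tilde\nu
+\frac1{2\pi}\iint[\Theta(\tilde M)-\Theta(M)]\nabla^2{\cal G}\,dx\,dy .
\label{two}
\end{equation}
At the merger $\theta_1=\theta_2$ modulo one. Thus $\tilde{\cal G}$ is obtained
from ${\cal G}$ by adding $\tilde L-L$ to $\lambda_1$. On $\tilde\Sigma$, Step 3
and (\ref{dL}) give $|\tilde{\cal G}-{\cal G}|\le C\ell^5H$. We also have
\[
|\Theta(\tilde M)|\le C\ell\log(2+1/|y|),\qquad
|\nabla^2H|\le C\int_Z\frac{du}{(|z-u|+\epsilon)^3}.
\]
Using (\ref{nu}) and integrating by parts, we get
$\int H\,d\tilde\nu\le CmN\ell^2$. The first term in (\ref{two}) is therefore
$O(mN\ell^7)$.

By (\ref{G}) and (\ref{dL}), the absolute value of the second term is at most
\[
C\ell^7\int_Zdu\iint_\Sigma\frac{dx\,dy}{\varrho^2(|z-u|+\epsilon)} .
\]
The region $|y|\ge\epsilon$ contributes $O(N\ell)$ to the inner integral, because
$\varrho\ge|y|$. Divide the remaining strip into squares of side $\epsilon$. Each
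has $O(\ell)$ endpoints within distance $\epsilon$, so by (\ref{supp}) the
integral of $\varrho^{-2}$ over its intersection with $\Sigma$ is $O(\ell^3)$.
The sum of $1/(|z-u|+\epsilon)$ over the squares is $O(N\ell)$. The inner
integral is thus $O(N\ell^4)$, and (\ref{jump}) follows.

{\em Step 5: Conclusion.} A neuron can belong to the smaller of two merging
clusters at most $\log_2N$ times. The sum of $m$ over all mergers is therefore at
most $C\ell$. Consider a trajectory on which all clusters have fewer than $s_0N$
neurons at time $T=N\ell^{13}$, and hence at all earlier times. Let
$t_1<\dots<t_k$ be its merger times, and let ${\cal J}_0,\dots,{\cal J}_k$ be the
Jacobians over the successive intervals. By (\ref{expand}), (\ref{jump}) and the
bound on $|{\cal F}|$,
\[
\sum_i\log{\cal J}_i\ge c_0T-CN\ell^{12}.
\]
Record which clusters merge at each step, and which of the two was behind. There
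are at most $N^{2N}$ such records. For a fixed record, the map
\[
(\theta_j(0))_j\ \mapsto\ \big(t_1,\dots,t_k,(\theta_c(T))_c\big)
\in[0,T]^k\times(\mathbb R/\mathbb Z)^{N-k}
\]
is injective, because the trajectory can be reconstructed backward. At a merger,
the volume element equals the closing speed times $dt_i$ times the volume element
of the smaller torus. The Jacobian of the map is thus $\prod_i{\cal J}_i$ divided
by the product of the closing speeds, each of which is at most $C$. By the change
of variables formula, the initial phases of all these trajectories have total
measure at most
\[
N^{2N}(CT)^N\exp(CN\ell^{12}-c_0N\ell^{13})\le e^{-N}.
\]
Clusters never lose members, so this proves (ii) and completes the proof of the
Theorem.

\subsection*{Spiking Model Example}

The loss of a linearly stable state also occurs without averaging. For regularly
spaced currents there is a short proof.

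\medskip\noindent{\bf Proposition.} {\em Let $g$ be as in the Theorem, with
$1<K\max g<2$, and let $I_0>1$. In the network (\ref{lif}), take
$I_j=I_0+J\omega_j/K$, where $\omega_j$ is the $j/N$ quantile of $g$. For every
sufficiently small fixed $J>0$, the mean field asynchronous state has no growing
mode. Yet for all $N$ and all initial potentials in $[0,1)$, any two neurons
whose $\omega_j$ lie in a common interval on which $Kg\ge1$ have spike counts
that never differ by more than $N$.}

\medskip
In the asynchronous state the firing rate increases strictly with the current,
and the two ends of such an interval have rates that differ by a constant. That
state therefore fails to describe the network within a time of order $N$.

To prove the first claim, let $g_J$ be the density of the currents, so that
$J\max g_J=K\max g$. In the asynchronous state, a neuron receives a constant
total current $u=I+O(J)$ and has period $T(u)=\log[u/(u-1)]$. An added current
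$e^{st}$ changes its rate by $e^{st}$ times the transfer function~\cite{Knight}
\[
\frac{s}{(1+s)(u-1)T}\,\frac{1-e^{-(1+s)T}}{1-e^{-sT}} .
\]
A growing mode requires a solution with $\re s>0$ of
\begin{equation}
1+\frac1s=J\int\Big[\frac1{uT}+\frac{|T'|}{T(1-e^{-sT})}\Big]g_J(I)\,dI .
\label{disp}
\end{equation}
Take real parts and use
$(1-e^{-w})^{-1}=\frac12+w^{-1}+\sum_{l\ne0}(w-2\pi il)^{-1}$. The terms outside
this sum contribute at most $O(J)(1+\re s^{-1})$. After the substitution
$\Omega=2\pi l/T$ in the $l$th term, the sum contributes the Poisson integral of
the function
\[
\Omega\mapsto\frac J2\sum_{l\ne0}\frac{g_J(I_l(\Omega))}{|l|},
\]
where $I_l(\Omega)$ is the current, if any, that has period $2\pi l/\Omega$. For
small $J$ the periods vary by less than a factor of two. The contributing $|l|$
then lie in a range $l_0\le|l|<2l_0$, and their reciprocals sum to at most one.
The Poisson integral is thus at most $\frac12K\max g<1$. For small $J$, the real
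part of the left side of (\ref{disp}) exceeds that of the right side by a fixed
margin.

For the second claim, consecutive neurons $k,j$ in the interval have
$0\le I_j-I_k\le J/N$. Let $n_j,n_k$ be their spike counts. The difference
$(V_j+n_j)-(V_k+n_k)$ is continuous in time and starts in $(-1,1)$. Up to the
first time that it is an integer, $|n_j-n_k|\le1$, and at that time $V_j=V_k$.
Between later spikes, $V_j-V_k$ relaxes toward $I_j-I_k$ and so stays in
$[0,J/N]$. If $k$ fires then so does $j$, and if $j$ fires then its pulse makes
$k$ fire. Neither fires twice at one instant, since $J<1$. Hence the two fire
together forever, and $|n_j-n_k|\le1$ at all times. Summing over consecutive
pairs proves the Proposition.

\section*{Discussion}

We have shown that linear stability in mean field theory need not protect a
finite deterministic network for more than polynomial time. In the phase model
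(\ref{phase})--(\ref{cluster}) with $1<K\max g<2$, the asynchronous state lasts
for a time $N^{1+o(1)}$. The constant $1$ in part (ii) cannot be lowered. A
cluster of $n$ neurons has $n$ frequencies in an interval of length $n\epsilon$.
If $K\max g<1$, a Chernoff bound therefore shows that, with probability tending
to one, no cluster ever has more than $O(\log N)$ members. No mode of the
linearized equation becomes unstable at $K\max g=1$, so a stability analysis of
the mean field gives no warning of the collapse.

Our results concern instantaneous pulses. They do not treat the nonleaky example
with filtered synapses for which the conjecture of~\cite{BC} was stated, or the
smooth coupling simulated in~\cite{KP}. For the unreduced network (\ref{lif}) we
proved only an upper bound on the lifetime, and only for regularly spaced
currents. Both parts of the Theorem use the identity (\ref{cons}), which is
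special to exponential coupling.

The powers of $\log N$ are not optimized. Heuristically, a cluster of mass $\mu$
collects neurons from a band of width $\mu$ at relative speeds of order $\mu$, so
that $\dot\mu\sim\mu^2$. The largest seed in a random sample has of order
$\log N$ neurons. This suggests a true lifetime of order $N/\log N$, which we
have not proved. If the picture is right, activity equations for such networks on
long time scales will need to follow the largest clusters as well as rates and
covariances.

\end{document}
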